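# THE MEAN NUMBER OF COMPETITIVE EQUILIBRIA: SHARP BOUNDS IN TERMS OF RISK AVERSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exchange economies whose utilities are concave, nondecreasing, and strictly increasing along a reference ray. No differentiability is assumed. Let $\gamma$ bound the mean relative risk aversion on a fixed segment of that ray. With $\ell$ goods and $I\ge \ell$ consumers, the largest possible mean number of equilibrium prices, over a box of endowments, has exact order $(1+\gamma)^{(\ell-1)/2}$. With $I$ consumer types and an arbitrary ordered vector space of commodities, we average instead over the masses of the types and their holdings of the reference bundle. The largest possible mean number of equilibrium utility profiles then has exact order $(1+\gamma)^{I-1}$. The constants depend only on $(\ell,I)$ in the first case and only on $I$ in the second.

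## 1. Introduction

Let $\ell\ge2$ and $I\ge2$ be integers, $e=(1,\dots,1)\in\mathbb R^\ell$, and $u_1,\dots,u_I$ concave nondecreasing functions on $\mathbb R^\ell_+$, strictly increasing along the ray through $e$. Given endowments $\omega=(\omega_i)$ in the unit box $\Omega=[1,2]^{\ell I}$ and a price $p$, consumer $i$ solves the program

$$
\text{maximize } u_i(x)\quad\text{subject to } p\cdot x\le p\cdot\omega_i,\quad x\in\mathbb R^\ell_+ . \tag{1.1}
$$

The price is an equilibrium price if these programs have solutions $x_i$ with

$$
\sum_i x_i=\sum_i\omega_i . \tag{1.2}
$$

We write $N(\omega)$ for the number of equilibrium prices with $p\cdot e=1$.

At a given $\omega$, nothing limits $N(\omega)$. Our question is how large it can be *on average*, and which feature of the utilities decides this. The answer is a single number $\gamma$, the mean relative risk aversion along one segment of the ray through $e$. When $I\ge\ell$,

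$$
\sup\int_\Omega N(\omega)\,d\omega\ \asymp\ (1+\gamma)^{(\ell-1)/2},
$$

the supremum being over all such utilities with risk aversion at most $\gamma$. A second theorem gives the exact order, $(1+\gamma)^{I-1}$, of a bound valid in every commodity space. It counts utility profiles and averages over a different family of economies. Section 2 contains the statements and Section 3 the proofs.

Our starting point is a device of Cornet and Laroque [1982, Lemma 3.6], who use a projection to turn first order conditions into Lipschitzian equations. We use it in the resolvent form of Minty [1962], and apply it to the whole economy, with the welfare weights of Negishi [1960] among the unknowns. The area formula replaces the implicit function theorem. The main work is to estimate the resulting Jacobian independently of the utilities. For this we show that income effects are square integrable, with integral of order $1+\gamma$, and combine this with an induction on mixed discriminants. The integration by parts in that induction is modelled on Chern, Levine and Nirenberg [1969].

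We close with the relation to earlier work. Debreu [1970] proved that $N$ is almost everywhere finite when demands are continuously differentiable. Cornet and Laroque [1980, 1982] gave rank and second order conditions for solutions of programs such as (1.1) to be Lipschitzian. Finiteness under weaker regularity was studied by Rader [1973], Shannon [1994], Páscoa and Werlang [1999], and Bonnisseau and Rivera-Cayupi [2006]. The closest quantitative result we know is that of Balasko [1979]. For smooth demands, he bounds the measure of the economies with at least $K$ equilibria by a multiple of $1/K$, with a constant that depends on the demands.

Small risk aversion gives uniqueness under separability (Hens and Loeffler [1995]) or with collinear endowments (Mitjushin and Polterovich [1978]); see the survey of Toda and Walsh [2024]. In the other direction, Mas-Colell [1977] showed that the equilibrium price set is essentially arbitrary, and Mantel [1976] showed that homothetic preferences do not restrict excess demand. We know of no earlier growth rate for the mean number of equilibria in terms of risk aversion.

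With infinitely many commodities, Shannon and Zame [2002] obtain generic finiteness from differentiability and quadratic concavity. We need neither hypothesis. However, we vary the masses of the types and the total endowment, which they keep fixed, so neither result contains the other.

## 2. Statement of the Theorems

Let $E$ be an ordered real vector space with positive cone $E_+$, and let $e\in E_+$. In (1.1), $E=\mathbb R^\ell$ and $e=(1,\dots,1)$.

**Assumption (A.1):** Each $u_i:E_+\to[-\infty,+\infty)$ is concave and nondecreasing. The function $g_i(t)=u_i(te)$ is finite and strictly increasing for $t>0$.

Let $g_i'$ be the right derivative of $g_i$, which is positive, and let $\gamma\ge0$.

**Assumption (A.2):** For each $i$, $\ g_i'(1/2)\le(24I)^\gamma\, g_i'(12I)$.

Any utilities satisfying (A.1) satisfy (A.2) for some $\gamma$. If $g_i$ is smooth, (A.2) says that the relative risk aversion $-tg_i''/g_i'$ has mean at most $\gamma$ on $[1/2,12I]$ for the measure $dt/t$. For utilities homogeneous of degree one, we may take $\gamma=0$.

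Integrals of counting functions are understood as upper integrals.

**Theorem 2.1:** *Let $E=\mathbb R^\ell$. There are constants $c,C>0$, depending only on $\ell$ and $I$, with the following properties.*

*(i) Under (A.1) and (A.2),*

$$
\int_\Omega N(\omega)\,d\omega\le C(1+\gamma)^{\min\{(\ell-1)/2,\ I-1\}} .
$$

*(ii) For every $\gamma\ge0$ there are utilities satisfying (A.1) and (A.2), with infinitely differentiable demand functions, such that*

$$
\int_\Omega N(\omega)\,d\omega\ge c(1+\gamma)^{(\min\{\ell,I\}-1)/2}.
$$

*In particular, the exact order is $(1+\gamma)^{(\ell-1)/2}$ when $I\ge\ell$.*

When $I<\ell$ and $\ell$ is fixed, the two exponents differ, and we do not determine the exact one. We can, however, determine the best bound that is uniform in the commodity space.

Let $E$ be arbitrary, and fix $\omega_i\in E$ with $0\le\omega_i\le e$. For $(n,s)\in[1,2]^{2I}$, type $i$ has mass $n_i$ and endowment $\omega_i+s_ie$ per head. An equilibrium consists of a linear functional $p$ and bundles $x_i\in E_+$ such that $x_i$ maximizes $u_i$ on $\{x\in E_+:p\cdot x\le p\cdot(\omega_i+s_ie)\}$ and

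$$
\sum_i n_ix_i=\sum_i n_i(\omega_i+s_ie). \tag{2.1}
$$

Let $N^*(n,s)$ be the number of equilibrium utility profiles $(u_i(x_i))_i$. No topology on $E$ is used, and existence is not asserted.

**Theorem 2.2:** *There are constants $c,C>0$, depending only on $I$, with the following properties.*

*(i) For every $E$, under (A.1) and (A.2),*

$$
\int_{[1,2]^{2I}}N^*(n,s)\,dn\,ds\le C(1+\gamma)^{I-1}.
$$

*(ii) For every $\gamma\ge0$ there is an economy satisfying (A.1) and (A.2), with $E$ of finite dimension depending on $\gamma$, for which this integral is at least $c(1+\gamma)^{I-1}$.*

**Corollary 2.3:** *Assume (A.1).*

*(i) In any commodity space, $N^*(n,s)$ is finite for almost every $(n,s)\in[1,2]^{2I}$. If each $u_i$ is strictly concave where it is finite, the same holds for the number of equilibrium allocations.*

*(ii) If $E=\mathbb R^\ell$ and the $u_i$ are homogeneous of degree one, the set of $\omega\in\Omega$ with $N(\omega)\ge K$ has outer measure at most $C/K$, where $C$ depends only on $\ell$ and $I$.*

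Thus the arbitrary behaviour that Mantel's theorem allows for homothetic preferences is rare, uniformly over all such preferences satisfying (A.1).

## 3. Proofs

For the upper bounds, we represent equilibria as preimages under a Lipschitzian mapping $G$ between spaces of equal dimension. We then smooth the economy and estimate the Jacobian uniformly. We first recall three classical results.

**Theorem 3.1:**

*(i) (Rademacher's theorem and the area formula; Evans and Gariepy [1992], Chapter 3.) A locally Lipschitzian mapping $G$ from an open subset of $\mathbb R^k$ to $\mathbb R^k$ is differentiable almost everywhere, and for measurable $A$,*

$$
\int_A|\det DG|=\int\#\big(A\cap G^{-1}(y)\big)\,dy .
$$

*(ii) (Minty [1962]; Rockafellar and Wets [1998], Chapters 7 and 12.) If $f$ is finite and convex on $\mathbb R^k$, then $P=(\mathrm{Id}+\partial f)^{-1}$ is single valued and 1-Lipschitzian, and $\mu\mapsto(P(\mu),\mu-P(\mu))$ is a bijection onto the graph of $\partial f$. If finite convex functions $f_\varepsilon$ converge locally uniformly to $f$, then $P_\varepsilon\to P$ locally uniformly.*

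*(iii) (Miranda [1940].) A continuous mapping from a cube of $\mathbb R^k$ to $\mathbb R^k$ has a zero if, for each $j$, its $j$-th component takes opposite signs on the two faces normal to the $j$-th axis.*

We need four lemmas. Throughout, $\varepsilon$ tends to $0$ along a sequence.

**Lemma 3.2:** *Let $G$ be as in Theorem 3.1 (i), and let continuous mappings $G_\varepsilon$ converge to $G$ locally uniformly. For almost every $y$, each point of $G^{-1}(y)$ is a limit of points of $G_\varepsilon^{-1}(y)$.*

*Proof:* By the area formula, the points where $DG$ is undefined or singular have a null image. Let $y$ lie outside this image and let $G(\mu)=y$. Then $G-y$ has degree $\pm1$ on every sufficiently small ball around $\mu$. On each such ball, $G_\varepsilon-y$ has the same degree for small $\varepsilon$, and hence has a zero. This ends the proof.

Put $M=6I$, and add constants to the utilities so that $g_i(M)=0$. Define

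$$
\theta_i^-=\frac1{2Mg_i'(1/2)},\qquad \theta_i^+=\frac2{g_i'(2M)},\qquad \Theta_i=[\theta_i^-/2,\ 2\theta_i^+].
$$

By (A.2),

$$
\int_{\Theta_i}\frac{d\theta}{\theta}\le R:=\log4+(1+\gamma)\log(24I). \tag{3.1}
$$

**Lemma 3.3:** *At an equilibrium of either model, $p$ is nonnegative on $E_+$ and $p\cdot e>0$. Normalize $p\cdot e=1$, and let $w_i$ be the wealth of $i$. Then $p\cdot x_i=w_i$, and there is $\theta_i\in[\theta_i^-,\theta_i^+]$ such that*

$$
\theta_iu_i(x)-p\cdot x\le\theta_iu_i(x_i)-p\cdot x_i\quad\text{for all }x\in E_+ . \tag{3.2}
$$

*Moreover $u_i(x_i)\ge g_i(1)$ and $-M\le\theta_iu_i(x_i)\le0$.*

*Proof:* Market clearing gives $x_i\le Me$, so $u_i(x_i)\le 0<g_i(2M)$. Hence no bundle above $2Me$ is affordable. This excludes $p\cdot z<0$ for $z\in E_+$, and then excludes $p\cdot e=0$. After normalization, $w_i\in[1,3]$ and $u_i(x_i)\ge g_i(1)$.

The function $V(w)=\sup\{u_i(x):x\in E_+,\ p\cdot x\le w\}$ is concave on $(0,\infty)$, is at least $g_i$, and is finite at $w_i$. It therefore has a supergradient $\beta$ at $w_i$, and

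$$
u_i(x)\le u_i(x_i)+\beta(p\cdot x-w_i)\quad\text{for all } x\in E_+ .
$$

Taking $x=2Me$ gives $\beta\ge (g_i(2M)-g_i(M))/(2M)\ge g_i'(2M)/2$. Taking $x=e/2$ gives $\beta\le2(g_i(M)-g_i(1/2))\le2Mg_i'(1/2)$. Put $\theta_i=1/\beta$. The choice $x=x_i$ gives $p\cdot x_i=w_i$, and the choice $x=Me$ gives $\theta_iu_i(x_i)\ge-M$. This ends the proof.

The next lemma is the main estimate. Let $W=[1/2,3]$, let $B_r$ be the open ball of radius $r$ in $\mathbb R^d$, and let $L\ge d+1$. For each $i$, let $\psi_i(q,\theta)$ be smooth and convex on $\mathbb R^d\times\mathbb R$, with $\psi_{i,\theta\theta}>0$. Suppose that, for $q\in B_{d+1}$:

(a) $|\nabla_q\psi_i|\le L$ for $\theta\in\Theta_i$;

(b) $\theta\psi_{i,\theta}-\psi_i$ is less than $1/2$ at the left end of $\Theta_i$ and greater than $3$ at the right end.

The function in (b) has derivative $\theta\psi_{i,\theta\theta}>0$. So it takes each value $w\in W$ at a unique $\theta_i(q,w)\in\Theta_i$, which depends smoothly on $(q,w)$. At this point we define

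$$
h_i=-\nabla_q\psi_i,\qquad m_i=\frac{\partial h_i}{\partial w},\qquad S_i=\psi_{i,qq}-\frac{\psi_{i,q\theta}\psi_{i,q\theta}^T}{\psi_{i,\theta\theta}} .
$$

These are the demand, the income effect, and the Slutsky matrix with its sign reversed. Dropping the index, we have

$$
dw=\theta\psi_{\theta\theta}\,d\theta+(\theta\psi_{q\theta}+h)\cdot dq,\qquad\text{whence}\qquad m=-\frac{\psi_{q\theta}}{\theta\psi_{\theta\theta}} .
$$

It follows that

$$
D_qh=-S-mh^T,\qquad 0\le S\le\psi_{qq},\qquad mm^T\,\frac{\partial w}{\partial\theta}=\frac{\psi_{qq}-S}{\theta}\le\frac{\psi_{qq}}{\theta}. \tag{3.3}
$$

Below, $S_i$, $m_i$ and $h_i$ are evaluated at $(q,w_i)$.

**Lemma 3.4:** *For all measurable $z_i:B_1\times W^I\to\mathbb R^d$ with $|z_i|\le2L$,*

$$
\int_{B_1\times W^I}\Big|\det\sum_i\big(S_i+m_iz_i^T\big)\Big|\,dq\,dw\le C(d,I,L)\,R^{d/2}.
$$

*Proof:* Let $\Delta$ be the mixed discriminant, the symmetric multilinear form on $d\times d$ matrices with $\Delta(A,\dots,A)=\det A$. It satisfies

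$$
\Delta(a_1b_1^T,\dots,a_db_d^T)=\frac1{d!}\det(a_1,\dots,a_d)\det(b_1,\dots,b_d).
$$

Decomposing matrices into rank one terms gives three consequences. First, $\Delta$ is nonnegative and monotone on positive semidefinite matrices. Second, it vanishes if two arguments have the form $ab^T$ and $ab'^T$. Third, for any list $\mathbf P$ of $d-j$ positive semidefinite matrices, the Cauchy–Schwarz inequality gives

$$
\Delta(a_1b_1^T,\dots,a_jb_j^T,\mathbf P)^2\le\Delta(a_1a_1^T,\dots,a_ja_j^T,\mathbf P)\ \Delta(b_1b_1^T,\dots,b_jb_j^T,\mathbf P). \tag{3.4}
$$

Also, for smooth mappings $F_j$ and a smooth function $\chi$ with compact support,

$$
\int\chi\,\Delta(DF_1,\dots,DF_d)\,dq=-\int\Delta(F_1\nabla\chi^T,DF_2,\dots,DF_d)\,dq . \tag{3.5}
$$

Indeed, $\int\det DF$ is unchanged by a compactly supported change of $F$, and polarization gives $\int\Delta(D(\chi F_1),DF_2,\dots,DF_d)=0$.

Call a matrix field *admissible* if it is the Hessian of a smooth convex function of $q\in B_{d+1}$ whose gradient is bounded by $L$. The identity is admissible, and so is $\psi_{i,qq}(\cdot,\theta)$ for each fixed $\theta\in\Theta_i$. We prove by induction on $k=0,\dots,d$ that, for all indices $i_1,\dots,i_k$ and all admissible $H_j$,

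$$
\int_{B_{d+1-k}\times W^I}\Delta(S_{i_1},\dots,S_{i_k},H_1,\dots,H_{d-k})\le CR^{k/2}. \tag{$P_k$}
$$

For $k=0$, the integrand is at most $\det(\mathrm{Id}+\sum H_j)$. This is the Jacobian of an injective mapping with bounded range, so $(P_0)$ holds.

*Step 1.* Assume $(P_0),\dots,(P_k)$. Consider a mixed discriminant with $k$ arguments $S_i$ and $j$ arguments $m_iz^T$, where each $z$ is bounded. Let each remaining argument be either admissible or of the form $ab^T$ with $a,b$ bounded. We claim that

$$
\int_{B_{d+1-k}\times W^I}|\Delta|\le CR^{(j+k)/2}. \tag{3.6}
$$

We may assume that the $j$ vectors $m_i$ belong to distinct consumers, forming a set $J$. Apply (3.4) to all the rank one arguments, and bound $zz^T$, $aa^T$ and $bb^T$ by multiples of the identity. By $(P_k)$, the second factor of (3.4) has integral at most $CR^{k/2}$.

In the first factor, fix $q$ and change variables from $w_i$ to $\theta_i$ for $i\in J$. By (3.3), we may replace $m_im_i^T\,dw_i$ by $\psi_{i,qq}(q,\theta_i)\,d\theta_i/\theta_i$. We may also replace every $S_i$ with $i\in J$ by $\psi_{i,qq}(q,\theta_i)$, and then let $\theta_i$ range over all of $\Theta_i$.

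For fixed $(\theta_i)_{i\in J}$, the new arguments are admissible. The integral in the other variables is therefore at most $CR^{k/2}$, by $(P_{k'})$ for some $k'\le k$. By (3.1), the first factor has integral at most $CR^{j+k/2}$. The Cauchy–Schwarz inequality for integrals now gives (3.6).

*Step 2.* Assume $(P_0),\dots,(P_{k-1})$. Choose a smooth $\chi\ge0$, equal to $1$ on $B_{d+1-k}$ and with compact support in $B_{d+2-k}$. For fixed $w$, put $F_i=-h_i(\cdot,w_i)$. Then $|F_i|\le L$ and $DF_i=S_i+m_ih_i^T$. Write $\mathbf H=(H_1,\dots,H_{d-k})$. By (3.5),

$$
\int\chi\,\Delta(DF_{i_1},\dots,DF_{i_k},\mathbf H)=-\int\Delta(F_{i_1}\nabla\chi^T,DF_{i_2},\dots,DF_{i_k},\mathbf H).
$$

Integrate over $w$ and expand both sides. One term on the left is $\int\chi\,\Delta(S_{i_1},\dots,S_{i_k},\mathbf H)$. Every other term has at most $k-1$ arguments $S_i$, and at most $k$ arguments of the forms $S_i$ and $m_ih_i^T$ together. By (3.6), each of these terms is at most $CR^{k/2}$ in absolute value. This proves $(P_k)$.

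Finally, expand the determinant of the lemma by multilinearity and apply (3.6) with $j+k=d$. This ends the proof of Lemma 3.4.

**Lemma 3.5:** *Let $f(x,U)$ be finite and convex on $\mathbb R^k\times\mathbb R^I$ and smooth on an open set $O$. Put $\theta_i=\partial f/\partial U_i$. Suppose that on $O$ we have $\theta_i\in\Theta_i$, and that $|x|$, $|\nabla_xf|$, $|f|$ and $\theta_i|U_i|$ are at most $A$. Let $Y$ be a measurable field of singular $I\times I$ matrices of the form*

$$
Y_{ij}=z_i\cdot\nabla_x\theta_j+c_iU_i\,\frac{\partial\theta_j}{\partial U_i},\qquad|z_i|,|c_i|\le A .
$$

*Then $\displaystyle\int_O|\det(\operatorname{diag}\theta+Y)|\,dx\,dU\le C(k,I,A)\,R^{I-1}$.*

*Proof:* Since $\det Y=0$, the determinant is the sum, over proper subsets $J$ of $\{1,\dots,I\}$, of the terms $\det Y_{JJ}\prod_{i\notin J}\theta_i$. Fix $J$ and some $j\notin J$. By (3.1), we can split $O$ into at most $CR^{I-1}$ pieces, on each of which $\lambda_i\le\theta_i<2\lambda_i$ for all $i\ne j$, with constants $\lambda_i$. It suffices to bound the integral of the term over one piece by a constant.

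Put $V_i=\lambda_iU_i$ and $y=(x,(V_i)_{i\ne j})$, and let $Q=D_y^2f$. On the piece, $y$ and $\nabla_yf$ are bounded by a constant depending only on $I$ and $A$. For $i,i'\in J$,

$$
Y_{ii'}=\lambda_{i'}\big(z_i\cdot\nabla_xf_{V_{i'}}+c_iV_if_{V_iV_{i'}}\big).
$$

Thus $\det Y_{JJ}/\prod_{i\in J}\lambda_i$ is a combination of minors of $Q$ with bounded coefficients. Since $Q\ge0$, every minor is at most $\det(\mathrm{Id}+Q)$ in absolute value. The integral of the term is therefore at most

$$
C\int\theta_j\det(\mathrm{Id}+Q)\,dy\,dU_j . \tag{3.7}
$$

Consider the convex function $F(\nu,U_j)=\min_y\{f(y,U_j)+|y-\nu|^2/2\}$. At $\nu=y+\nabla_yf$, the minimum is attained at $y$, and $\partial F/\partial U_j=\theta_j$. Hence the integrand of (3.7) is the Jacobian of the mapping

$$
(y,U_j)\mapsto\big(\nu,F(\nu,U_j)\big)=\big(y+\nabla_yf,\ f+|\nabla_yf|^2/2\big).
$$

This mapping is injective on the piece. Indeed, $(\nu,U_j)$ determines $y$, and the convex function $F(\nu,\cdot)$ is injective where its derivative is positive. The range is bounded by a constant, so (3.7) is too. This ends the proof of Lemma 3.5.

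**Proof of Theorem 2.1 (i):** Let $d=\ell-1$, and identify $e^\perp$ isometrically with $\mathbb R^d$. Write $x=\pi(x)+a(x)e$ with $\pi(x)\in e^\perp$, and $p=e/\ell+q$ with $q\in e^\perp$. Then $p\cdot x=a(x)+q\cdot\pi(x)$, and $|q|<1$ at equilibrium. We use the coordinates $\xi_i=\pi(\omega_i)$ and $a_i=a(\omega_i)$ for the endowments.

*Step 1: a Lipschitzian system.* On $\mathbb R^d\times\mathbb R$, define

$$
\psi_i^0(q,\theta)=\sup\{\theta v-p\cdot x:\ x\in[0,M]^\ell,\ g_i(1)\le v\le u_i(x)\},
$$

$$
\psi_i(q,\theta)=\psi^0_i(q,\theta)+K(1-\theta/\theta_i^-)_++K(\theta/\theta_i^+-1)_+ ,
$$

where $K>0$ is chosen below. The function $\psi_i$ is convex and Lipschitzian. Its Lipschitz constant in $q$ is at most $M\sqrt\ell$. By Lemma 3.3, at an equilibrium,

$$
(-\pi(x_i),u_i(x_i))\in\partial\psi_i(q,\theta_i),\qquad\theta_iu_i(x_i)-\psi_i(q,\theta_i)=a_i+q\cdot\xi_i . \tag{3.8}
$$

Let $P$ be the resolvent of $\Psi(q,\theta_1,\dots,\theta_I)=\sum_i\psi_i(q,\theta_i)$. For $\mu\in\mathbb R^{d+I}$, write $(q,\theta)=P(\mu)$ and $(-r,U)=\mu-P(\mu)$. Define $G(\mu,\xi_1,\dots,\xi_{I-1})=(\xi_i,a_i)_{i\le I}$ by

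$$
\xi_I=r-\sum_{i<I}\xi_i,\qquad a_i=\theta_iU_i-\psi_i(q,\theta_i)-q\cdot\xi_i .
$$

This is a locally Lipschitzian mapping of $\mathbb R^{\ell I}$ into itself. By (1.2) and (3.8), distinct equilibrium prices at $\omega$ give distinct points of $G^{-1}(\omega)$.

*Step 2: smoothing.* Let $\psi_i^\varepsilon$ be a symmetric mollification of $\psi_i$ plus $\varepsilon(|q|^2+\theta^2)$. Define $\Psi_\varepsilon$ and $G_\varepsilon$ accordingly. By Theorem 3.1 (ii), $G_\varepsilon\to G$ locally uniformly.

For small $\varepsilon$, the functions $\psi_i^\varepsilon$ satisfy (a) with $L=M\sqrt\ell+d+1$. The two terms containing $K$ contribute $-K$ and $+K$ to $\theta\psi_\theta-\psi$ at the left and right ends of $\Theta_i$. The other contributions are bounded independently of $K$ and $\varepsilon$. So (b) also holds if $K$ is fixed large enough. The value of $K$ enters none of the estimates.

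Put $w_i=\theta_iU_i-\psi_i^\varepsilon(q,\theta_i)$. Let $N_\varepsilon(\omega)$ count the points of $G_\varepsilon^{-1}(\omega)$ in the open region

$$
|q|<1,\quad\theta_i\in\operatorname{int}\Theta_i,\quad w_i\in\operatorname{int}W,\quad\theta_i|U_i|<M+1,\quad|\xi_i|<L\qquad(i=1,\dots,I). \tag{3.9}
$$

The equilibria of the original economy satisfy these strict inequalities. By Lemma 3.2, $N\le\liminf N_\varepsilon$ almost everywhere on $\Omega$. By Fatou's lemma and the area formula, it remains to bound the integral of $|\det DG_\varepsilon|$ over (3.9), uniformly in $\varepsilon$. We do this in two systems of coordinates, with $\xi_1,\dots,\xi_{I-1}$ fixed.

*Step 3: the exponent $d/2$.* Use $(q,w)$ as coordinates. Then

$$
\xi_I=\sum_ih_i(q,w_i)-\sum_{i<I}\xi_i,\qquad a_i=w_i-q\cdot\xi_i .
$$

A row operation removes the term $q\cdot d\xi_I$ from $da_I$. Eliminating the $dw_i$ and using (3.3), the absolute Jacobian is

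$$
\Big|\det\sum_i(D_qh_i+m_i\xi_i^T)\Big|=\Big|\det\sum_i\big(S_i+m_i(h_i-\xi_i)^T\big)\Big| .
$$

By Lemma 3.4, its integral is at most $CR^{d/2}$.

*Step 4: the exponent $I-1$.* The function $\Psi_\varepsilon$ is smooth and strongly convex, so its conjugate $f$ is smooth. Use $(x,U)=(-r,U)$ as coordinates, so that $\nabla f=(q,\theta)$. Here $\xi_I$ depends only on $x$. For fixed $x$, since $U_i=\psi^\varepsilon_{i,\theta}$,

$$
da_i=\theta_i\,dU_i+(h_i-\xi_i)\cdot dq .
$$

The absolute Jacobian is thus $|\det(\operatorname{diag}\theta+Y)|$, with $Y_{ij}=(h_i-\xi_i)\cdot\nabla_x\theta_j$. The rows of $Y$ add up to zero, because $\sum h_i=r=\sum\xi_i$. On (3.9), both $x$ and $f=x\cdot q+\sum w_i$ are bounded in terms of $\ell$ and $I$. By Lemma 3.5, the integral is at most $CR^{I-1}$.

We finally integrate over $\xi_1,\dots,\xi_{I-1}\in B_L$. Since $R\le C(1+\gamma)$, this ends the proof of (i).

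**Proof of Theorem 2.1 (ii):** Let $k=\min\{\ell,I\}-1$, $\eta=1/(8\ell)$ and $\tau\ge2$. Consumers $i>k$ have the utility $\prod_jx_j^{1/\ell}$. For $p\gg0$ put $t_j=\log(p_j/p_\ell)$. For $i\le k$, we prescribe the expenditure function

$$
E_i(p,v)=e^{v+\varphi(t_i,v)}\prod_jp_j^{1/\ell},\qquad\varphi(t,v)=\eta\tau^{-2}\sin(\tau t+\tau^2v).
$$

Note that $|\varphi_t|$, $|\varphi_{tt}|$ and $|\varphi_v|$ are at most $\eta$, and that $|\varphi_{vv}|\le\eta\tau^2$.

*Step 1: the utilities.* The budget shares $\sigma_j=\partial\log E_i/\partial\log p_j$ equal $1/\ell$, except that $\sigma_i=1/\ell+\varphi_t$ and $\sigma_\ell=1/\ell-\varphi_t$. All are at least $1/(2\ell)$. For $y\in\mathbb R^\ell$, with $\bar y=\sum\sigma_jy_j$,

$$
\frac1{E_i}\sum_{j,j'}p_jy_j\,p_{j'}y_{j'}\frac{\partial^2E_i}{\partial p_j\partial p_{j'}}=-\sum_j\sigma_j(y_j-\bar y)^2+\varphi_{tt}(y_i-y_\ell)^2\le\Big(\eta-\frac1{4\ell}\Big)(y_i-y_\ell)^2 .
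$$

So $E_i$ is concave in $p$. It is also homogeneous of degree one in $p$ and increasing in $v$. Moreover $E_{i,vv}+\tau^2E_{i,v}\ge0$, so $E_i$ is a convex function of $-e^{-\tau^2v}$. Define

$$
v_i(x)=\sup\{v:\ p\cdot x\ge E_i(p,v)\text{ for all }p\gg0\},\qquad u_i=-e^{-\tau^2v_i}.
$$

The hypograph of $u_i$ is an intersection of convex sets, so $u_i$ is concave. It is clearly nondecreasing.

If $E_i(p,v)=w$, the bundle $x=\nabla_pE_i(p,v)$ costs $w$ and has $v_i(x)\ge v$, by concavity and homogeneity in $p$. No affordable bundle does better. Any optimal bundle is a supergradient of $E_i(\cdot,v)$ at $p$, so it equals $x$. Demand is therefore single valued and smooth.

The inequality of arithmetic and geometric means gives $|v_i(te)-\log(\ell t)|\le\eta\tau^{-2}$. Hence $-g_i(t)(\ell t)^{\tau^2}\in[e^{-\eta},e^\eta]$, and (A.1) follows. By concavity,

$$
g_i'(1/2)\le4|g_i(1/4)|,\qquad g_i'(12I)\ge\frac{g_i(24I)-g_i(12I)}{12I}\ge\frac{|g_i(12I)|}{24I}.
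$$

The ratio $g_i'(1/2)/g_i'(12I)$ is thus at most $96Ie^{2\eta}(48I)^{\tau^2}$, and (A.2) holds with $\gamma=3\tau^2$.

*Step 2: the equilibrium equations.* Take $p_\ell=1$, and put $\varpi=\sum\omega_i$. By Walras' law, it suffices to clear markets $1,\dots,d$. The value of the excess demand for good $j$, divided by $p\cdot\varpi$, is

$$
Z_j(t)=b_j(t)+\frac{p\cdot\omega_j}{p\cdot\varpi}\,\frac\eta\tau\cos\Phi_j\quad(j\le k),\qquad Z_j(t)=b_j(t)\quad(k<j\le d).
$$

Here $b_j=1/\ell-p_j\varpi_j/(p\cdot\varpi)$, and $\Phi_j=\tau t_j+\tau^2v$, where $v$ solves $E_j(p,v)=p\cdot\omega_j$. This last equation reads

$$
\Phi_j+\eta\sin\Phi_j=\tau^2\Gamma_j(t),\qquad\Gamma_j(t)=\log(p\cdot\omega_j)-\frac1\ell\sum_{j'\le d}t_{j'}+\frac{t_j}\tau .
$$

Consequently $\cos\Phi_j=(-1)^n$ whenever $\tau^2\Gamma_j=n\pi$ with $n$ an integer.

The $b_j$ are 1-Lipschitzian, and they all vanish at the point $t^0(\omega)$ where $p_j=\varpi_\ell/\varpi_j$. Also $p\cdot\omega_j/p\cdot\varpi\ge1/(2I)$. Let $B$ be the ball of radius $\eta/(4I\tau)$ around $t^0(\omega)$. On $B$, for $j\le k$, the sign of $Z_j$ is therefore $(-1)^n$ whenever $\tau^2\Gamma_j=n\pi$.

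*Step 3: counting.* Put $\Gamma_j=b_j$ for $j>k$, and let $\iota_j$ denote the unit vectors. Choose

$$
\bar\omega_i=\tfrac32e+\frac{\iota_i-\iota_\ell}{4\ell}\ \ (i\le k),\qquad\bar\omega_{k+1}=\tfrac32e-\sum_{i\le k}\frac{\iota_i-\iota_\ell}{4\ell},
$$

and $\bar\omega_i=\frac32e$ for the others. Then $\bar\omega\in\operatorname{int}\Omega$ and $t^0(\bar\omega)=0$.

At $(\bar\omega,0)$, as $\tau\to\infty$, row $j\le k$ of $D\Gamma$ tends to $\iota_j/(6\ell^2)$. The block with indices $j,j'>k$ has entries $\ell^{-2}-\ell^{-1}\delta_{jj'}$, and is invertible. So the limiting matrix is invertible.

There is therefore a neighborhood $\Omega_0$ of $\bar\omega$, independent of $\tau$, with the following property. For $\omega\in\Omega_0$ and large $\tau$, $\Gamma$ maps $B$ homeomorphically onto a set containing a ball of radius $c/\tau$ around $\Gamma(t^0)$. The slice of this ball where the last $d-k$ coordinates vanish passes through its center. It contains at least $c'\tau^k$ disjoint cubes of the form

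$$
\prod_{j\le k}\big[\,2n_j\pi\tau^{-2},\ (2n_j+1)\pi\tau^{-2}\big],\qquad n_j\in\mathbb Z .
$$

By Theorem 3.1 (iii), $Z\circ\Gamma^{-1}$ vanishes somewhere in each cube. Thus $N\ge c'\tau^k$ on $\Omega_0$. Taking $\tau=\sqrt{\gamma/3}$ proves (ii) for large $\gamma$. For bounded $\gamma$, give every consumer the utility $\prod_j x_j^{1/\ell}$, so that $N=1$, and decrease $c$. This ends the proof of Theorem 2.1.

**Proof of Theorem 2.2 (i):** To an equilibrium at $(n,s)$, with multipliers $\theta_i$ from Lemma 3.3, associate

$$
U_i=n_iu_i(x_i),\qquad\sigma_i=s_i-\theta_iu_i(x_i)\in[1,M+2].
$$

Consider a second equilibrium, marked by primes, at any $(n',s')\in[1,2]^{2I}$. Apply (3.2) for that equilibrium to the bundle $x_i$. Since $p'\cdot x_i'=p'\cdot\omega_i+s_i'$, we obtain

$$
\sigma_i'+\theta_i'u_i(x_i)\le p'\cdot(x_i-\omega_i).
$$

Multiply by $n_i$, add, and use (2.1):

$$
\sigma'\cdot n+\theta'\cdot U\le\sum_in_is_i=\sigma\cdot n+\theta\cdot U . \tag{3.10}
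$$

Let $f$ be the support function, on $\mathbb R^{2I}$, of the bounded set of all the pairs $(\sigma',\theta')$. If this set is empty, there is nothing to prove. By (3.10), every equilibrium satisfies $(\sigma,\theta)\in\partial f(n,U)$. The commodity space plays no further role.

Let $P$ be the resolvent of $f$, and write $(n,U)=P(\mu)$ and $(\sigma,\theta)=\mu-P(\mu)$. On the open set where $n\gg0$, define

$$
G(\mu)=(n,s),\qquad s_i=\sigma_i+\theta_iU_i/n_i .
$$

This mapping is locally Lipschitzian. Distinct equilibrium utility profiles at $(n,s)$ give distinct points of $G^{-1}(n,s)$.

Let $f_\varepsilon(z)$ be the average of $f(Az)$ over matrices $A$, for smooth probability densities whose supports shrink to the identity. Then $f_\varepsilon$ is convex, positively homogeneous of degree one, and smooth away from $0$. It converges locally uniformly to $f$. Define $G_\varepsilon$ from $f_\varepsilon$, and use $(n,U)$ as coordinates, so that $(\sigma,\theta)=\nabla f_\varepsilon(n,U)$. Let $O_\varepsilon$ be the open set where, for all $i$,

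$$
1/2<n_i<3,\qquad\theta_i\in\operatorname{int}\Theta_i,\qquad|\sigma_i|<M+3,\qquad\theta_i|U_i|<3M .
$$

The original equilibria satisfy these strict inequalities. Lemma 3.2, Fatou's lemma and the area formula give

$$
\int N^*\le\liminf_{\varepsilon\to0}\int_{O_\varepsilon}\Big|\det\frac{\partial s}{\partial U}\Big|\,dn\,dU .
$$

Differentiating $n_is_i=n_i\sigma_i+U_i\theta_i$, and using the symmetry of the Hessian of $f_\varepsilon$, we get

$$
n_i\frac{\partial s_i}{\partial U_j}=\delta_{ij}\theta_i+Y_{ij},\qquad Y_{ij}=n_i\frac{\partial\theta_j}{\partial n_i}+U_i\frac{\partial\theta_j}{\partial U_i}.
$$

Each $\theta_j$ is homogeneous of degree zero, so $\sum_iY_{ij}=0$ by Euler's identity, and $Y$ is singular. Also, $f_\varepsilon=\sigma\cdot n+\theta\cdot U$ is bounded on $O_\varepsilon$ in terms of $I$. Lemma 3.5, with $x=n$, bounds the last integral by $C(I)R^{I-1}$. This ends the proof of (i).

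**Proof of Theorem 2.2 (ii):** For $\gamma<I$, one good and linear utilities suffice. Otherwise let $m=\lfloor\gamma/I\rfloor$ and $\delta=1/(4I)$. Index the goods by the $m^{I-1}$ integer vectors $\alpha=(\alpha_1,\dots,\alpha_I)$ with $1\le\alpha_i\le m$ for $i<I$ and $\sum\alpha_i=Im$. Take $e=(1,\dots,1)$, $\omega_i=0$, and

$$
u_i(x)=\min_\alpha\phi_{\alpha_i}(x_\alpha),\qquad\phi_k(t)=\begin{cases}\delta^k(t-2),&t\le2,\\ \delta^{Im}(t-2),&t\ge2.\end{cases}
$$

Since $1\le\alpha_i\le Im$, these functions are concave, and the slopes of $g_i$ lie in $[\delta^{Im},1]$. So (A.1) and (A.2) hold.

Let $n\in[1,2]^I$, and suppose that $1/(2I)\le2-s_i\le1/I$ for all $i$. Fix $\alpha$, and give good $\alpha$ the price $1$ and every other good the price $0$. Type $i$ can obtain at most the utility

$$
\phi_{\alpha_i}(s_i)=-\delta^{\alpha_i}(2-s_i).
$$

It attains this utility by consuming $s_i$ units of good $\alpha$ and, of each other good $\alpha'$, nothing if $\alpha_i'>\alpha_i$ and two units otherwise. Indeed $\phi_{\alpha_i'}(2)=0$, and if $\alpha_i'>\alpha_i$ then

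$$
\phi_{\alpha_i'}(0)\ge-2\delta^{\alpha_i+1}\ge-\delta^{\alpha_i}(2-s_i).
$$

For each $\alpha'\ne\alpha$, some $i$ has $\alpha_i'>\alpha_i$. Total consumption of $\alpha'$ is therefore at most $2\sum n_i-2\le\sum n_is_i$. Giving the surplus to type 1 changes neither its utility nor its expenditure, and produces an equilibrium.

Different $\alpha$ give different utility profiles. Thus $N^*\ge m^{I-1}$ on a set of measure $(2I)^{-I}$. This ends the proof of Theorem 2.2.

**Proof of Corollary 2.3:** Assumption (A.2) holds for some $\gamma$, so Theorem 2.2 shows that $N^*$ is finite almost everywhere. Now assume strict concavity, and suppose that two different equilibrium allocations have the same utility profile. Their midpoint $\bar x$ satisfies (2.1), lowers no utility, and raises at least one. But (3.2) gives

$$
\sum_in_i\theta_i\big(u_i(\bar x_i)-u_i(x_i)\big)\le p\cdot\sum_in_i(\bar x_i-x_i)=0,
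$$

a contradiction. This proves (i). Part (ii) follows from Theorem 2.1 (i) with $\gamma=0$ and Markov's inequality. This ends the proof of Corollary 2.3.
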